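\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newcommand{\D}{\mathcal D}
\newcommand{\CD}{\mathcal D_{\mathrm{CD}}}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\Ls}{L_{\mathrm{sensi}}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\logit}{logit}

\begin{document}
\begin{frontmatter}
\title{A sharp threshold for I-projections in multi-way sensitivity analysis of monomial models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When several probabilities of a discrete graphical model are varied, others must be covaried so that the result is still a probability law. Leonelli and Riccomagno proved that, for three classes of multi-way analyses, proportional covariation satisfies a Pythagorean identity and so gives the I-projection of the original distribution. We study the I-projection for an arbitrary choice of varied parameters in a multilinear monomial model. To each analysis we attach a strength $\omega$ and a reach $b$, both zero for those three classes, and we find an explicit threshold $\omega_c(b)\sim 2/b$. Up to the threshold we determine exactly how far the parameters of the I-projection can be from the proportional ones, and we prove the Pythagorean identity with a relative error that does not depend on the size of the model. Beyond it, even in Bayesian networks, the I-projection can be arbitrarily far from proportional covariation, need not be unique, and is NP-hard to approximate. For every $b\ge 40$ it is unique and computable in polynomial time all the way up to $\omega_c(b)$, so that the thresholds for stability, uniqueness and tractability coincide.
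\end{abstract}

\begin{keyword}
Bayesian networks \sep Computational complexity \sep Covariation \sep I-projections \sep Monomial models \sep Sensitivity analysis.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A sensitivity analysis of a discrete graphical model assigns new values to some of its probabilities and examines the consequences. The other entries of each affected conditional distribution then have to be adjusted, or covaried. The usual rule, proportional covariation, rescales them by a common factor. It is justified when no other adjustment leaves the model closer to the original one.

For a single varied parameter of a Bayesian network (BN), proportional covariation minimizes the Chan--Darwiche (CD) distance \cite{CD}. Leonelli, G\"orgen and Smith \cite{LGS} extended this to variations across one conditional probability table (CPT) and to $\phi$-divergences, and Leonelli \cite{Leo} considered one-way analyses in non-multilinear models. The closest work to ours is that of Leonelli and Riccomagno \cite{LR}. Their main result \cite[Theorem 4]{LR} concerns the \emph{simple}, \emph{complete} and \emph{ordered} analyses of a regular multilinear monomial model (MM). For these, the proportionally covaried distribution $\tilde P$ satisfies
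\begin{equation}\label{eq:pyth}
\D(Q\|P)=\D(Q\|\tilde P)+\D(\tilde P\|P)
\end{equation}
for every admissible covariation $Q$ of the original distribution $P$, where $\D$ is the I-divergence. Hence $\tilde P$ is the I-projection of $P$. They also show that other choices of parameters can make $\tilde P$ suboptimal. The admissible distributions then form a set which need not be convex. Their results do not say where the I-projection lies in that case, whether it is unique, or whether it can be computed.

We answer these questions in terms of two quantities, defined for every analysis. The \emph{strength} $\omega$ measures how much of the divergence caused by the variation can be avoided by changing covaried outcomes. The \emph{reach} $b$ counts how many covaried distributions such a change can bring into play. Let
\begin{equation}\label{eq:g}
g(r)=\frac{r}{e^r-1}-1-\ln\frac{r}{e^r-1},\qquad g(0)=0,\qquad
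\omega_c(b)=\sup_{r\ge0}\{r-b\,g(r)\}.
\end{equation}
For $\omega\le\omega_c(b)$, Theorem~\ref{thm:main} places each conditional distribution of the I-projection within CD distance $w$ of the proportional one, where $w$ is the least root of $w=\omega+b\,g(w)$. It also proves the Pythagorean identity at the I-projection with relative error at most $11w\sqrt{b+1}$. The theorem of \cite{LR} is the case $\omega=b=0$. Theorem~\ref{thm:sharp} shows that the bound $w$ is the best possible for all $\omega$ and $b$, and that no bound exists when $\omega>\omega_c(b)$. For $b\ge40$, the same number $\omega_c(b)$ separates uniqueness from non-uniqueness and polynomial time from NP-hardness.

Related questions have been studied for other problems. Kwisthout and van der Gaag \cite{KG} proved that tuning a BN to meet a constraint on an output is hard. Our problem has no such constraint, and it remains hard when all atoms can be listed. It resembles a regularized decision problem with imperfect recall. Without regularization such problems are NP-hard \cite{KM}, and Saldi \cite{Saldi} gives sufficient conditions for uniqueness in regularized team problems. Han and Yang \cite{HY} use an approximate Pythagorean inequality for mean-field families. These results do not locate a threshold for covariation.

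Section~\ref{sec:mm} recalls MMs and Section~\ref{sec:proj} collects facts about divergences. Section~\ref{sec:sens} defines strength and reach. Section~\ref{sec:main} contains the main results and is followed by a discussion. The two theorems are proved in \ref{app}.

\section{Monomial models}\label{sec:mm}

Let $\mathbb Y$ be a finite set of atoms and let $S=\{S_1,\dots,S_n\}$ be a partition of $[k]=\{1,\dots,k\}$ into \emph{blocks}. A \emph{parameter} is a vector $q=(q_i)_{i\in[n]}$, where $q_i$ is a strictly positive distribution on $S_i$. Let $A$ be a matrix of non-negative integers with rows indexed by $\mathbb Y$, columns indexed by $[k]$, and no zero column.

\begin{definition}
The pair $(A,S)$ defines a \emph{monomial model} \cite{LR} if, for every parameter $q$,
\[
Q(y)=\prod_{i\in[n]}\prod_{j\in S_i}q_i(j)^{A_{y,j}}
\]
is a probability distribution on $\mathbb Y$. The model is \emph{multilinear} if $A$ has entries in $\{0,1\}$. It is also \emph{regular} if no monomial contains two entries of the same block.
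\end{definition}

A BN is a multilinear MM whose blocks are the rows of its CPTs. Throughout, parameters $p,q,q',\dots$ correspond to distributions $P,Q,Q',\dots$, and models are multilinear until Section~\ref{sec:tied}.

It is useful to draw one outcome from every block, whether or not it is used. Let $\mathbb X=S_1\times\dots\times S_n$ and
\[
[y]=\{x\in\mathbb X: x_i=j\text{ whenever } j\in S_i\text{ and }A_{y,j}=1\}.
\]

\begin{lemma}
A multilinear MM is regular, and the sets $[y]$ partition $\mathbb X$.
\end{lemma}
\begin{proof}
By continuity, $\sum_yQ(y)=1$ also holds when each $q_i$ is a point mass at some $x_i$. This says that $x$ lies in exactly one set $[y]$. If the monomial of $y$ contains two entries of a block, then $[y]$ is empty. Otherwise $[y]$ has measure $Q(y)$ under $q_1\otimes\dots\otimes q_n$. The atoms of the second kind thus have total probability one, and by positivity there are no others.
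\end{proof}

We write $X$ for a random element of $\mathbb X$ and $\E_q$ for expectation under $q_1\otimes\dots\otimes q_n$. Functions of the atom are regarded as functions on $\mathbb X$. Let $I(x)$ be the set of blocks \emph{involved} in the atom of $x$, that is, those contributing to its monomial. For $a\in\mathbb R^n$ put
\[
\langle a\rangle(x)=\sum_{i\in I(x)}a_i,\qquad R_i=\{x:i\in I(x)\}.
\]
If $i\notin I(x)$, changing $x_i$ does not change the atom. So membership of $R_i$ does not depend on $x_i$, and $R_i$ is independent of $X_i$.

\section{I-projections and divergences}\label{sec:proj}

For strictly positive distributions $p,q$ on a finite set, the I-divergence, the total variation distance and the CD distance are
\[
\D(q\|p)=\sum_j q(j)\ln\frac{q(j)}{p(j)},\quad
\TV(q,p)=\frac12\sum_j|q(j)-p(j)|,\quad
\CD(q,p)=\max_{j,j'}\ln\frac{q(j)p(j')}{p(j)q(j')}.
\]
We use Pinsker's inequality $2\TV(q,p)^2\le\D(q\|p)$ and the Hellinger bound $\sum_j(\sqrt{q(j)}-\sqrt{p(j)})^2\le\D(q\|p)$. An \emph{I-projection} of $P$ onto a family, convex or not, is a minimizer of $\D(\cdot\|P)$ over that family. In a multilinear MM, the independence of $R_i$ and $X_i$ gives the chain rule
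\begin{equation}\label{eq:chain}
\D(Q\|P)=\sum_{i\in[n]}Q(R_i)\,\D(q_i\|p_i).
\end{equation}

The function $g$ in (\ref{eq:g}) is the known sharp bound on the I-divergence in terms of the CD distance; see \cite{Bin} and \cite[Section 6]{HM}. We include a proof because the extremal pair is needed later. Write $d(s\|a)$ for the I-divergence between Bernoulli laws with means $s$ and $a$, and $\logit s=\ln(s/(1-s))$.

\begin{lemma}\label{lem:g}
The function $g$ is increasing and convex, with $g(r)\le r^2/8$ and $g'(r)\ge r/4-r^3/144$. If $\CD(q,p)\le r$, then
\[
\D(q\|p)\le g(r),\qquad \TV(q,p)\le r/4,\qquad \D(p\|q)\le e^r\D(q\|p).
\]
For each $r>0$ there are $a,s\in(0,1)$ with $\logit s=\logit a-r$ and $d(s\|a)=g(r)$.
\end{lemma}
\begin{proof}
Add a constant to $\ln(p/q)$ to obtain a function $u$ with values in $[0,r]$, and let $sr$ be its mean under $q$. By convexity of the exponential,
\[
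\D(q\|p)=\ln\sum_jq(j)e^{u(j)}-sr\le\ln(1-s+se^r)-sr,
\]
with equality if $u$ takes only the values $0$ and $r$. The right side is largest at $s=1/r-1/(e^r-1)$, where it equals $g(r)$. This proves the first bound and the last claim. It also shows that $g$ is a maximum of convex functions of $r$.

Next, $g(r)=\frac r2\coth\frac r2-1+\ln(\frac2r\sinh\frac r2)$. Euler's expansions give
\[
g(r)=\sum_{m\ge1}\Big(\frac{2z_m}{1+z_m}+\ln(1+z_m)\Big),\qquad z_m=\frac{r^2}{4\pi^2m^2}.
\]
The derivative of the summand with respect to $z_m$ is positive and lies in $[3-5z_m,3]$. Since $\sum z_m=r^2/24$ and $\sum z_m^2=r^4/1440$, the claims on $g$ follow. Pinsker's inequality then bounds $\TV$.

Finally, $\D(p\|q)$ and $\D(q\|p)$ are the means under $p$ of $t-1-\ln t$ and $t\ln t-t+1$, where $t=q/p\ge e^{-r}$. Both functions vanish with their derivatives at $t=1$, and their second derivatives satisfy $t^{-2}\le e^rt^{-1}$.
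\end{proof}

The next lemma uses Huber's device of censoring a likelihood ratio \cite{Huber}.

\begin{lemma}\label{lem:clip}
Let $q$ and $p$ agree outside a non-empty set $U$ and let $r\ge0$. There is a distribution $q'$, agreeing with them outside $U$, such that $\CD(q',p)\le r$ and
\begin{equation}\label{eq:clip}
\D(q\|p)=\D(q\|q')+\D(q'\|p)+r\TV(q,q').
\end{equation}
\end{lemma}
\begin{proof}
On $U$ put $q'=p\min\{\max\{q/p,\lambda\},\lambda e^r\}$, choosing $\lambda>0$ by continuity so that $q'(U)=p(U)$. Then $1\in[\lambda,\lambda e^r]$, so $\CD(q',p)\le r$. We have $q'/p=\lambda e^r$ wherever $q>q'$, and $q'/p=\lambda$ wherever $q<q'$. Therefore $\sum(q-q')\ln(q'/p)=r\TV(q,q')$, which is (\ref{eq:clip}).
\end{proof}

We call $q'$ the \emph{clipping of $q$ around $p$ at radius $r$}.

\section{Sensitivity analysis}\label{sec:sens}

\subsection{Covariation}

An \emph{analysis} consists of an original parameter $p$, a set $V\subset[k]$ and new positive values $\tilde p_i(j)$ for $j\in V_i=V\cap S_i$. We require $\tilde p_i(V_i)<1$ and $U_i=S_i\setminus V_i\ne\emptyset$. \emph{Proportional covariation} completes $\tilde p$ by
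\[
\tilde p_i(j)=\frac{1-\tilde p_i(V_i)}{1-p_i(V_i)}\,p_i(j),\qquad j\in U_i.
\]
Call a block \emph{varied} if $V_i\neq\emptyset$, and \emph{free} if in addition $\#U_i\ge2$. Only free blocks leave a choice of covariation. Let $J$ be the set of free blocks and put
\[
\Theta=\{q: q_i=\tilde p_i\text{ for }i\notin J,\ \ q_i=\tilde p_i\text{ on }V_i\text{ for }i\in J\},\qquad
\Theta_r=\{q\in\Theta:\CD(q_i,\tilde p_i)\le r\text{ for all }i\}.
\]
Each $\Theta_r$ is a compact convex polytope, and $\Theta_0=\{\tilde p\}$. The distributions with parameter in $\Theta$ form the family $\Ls$ of \cite{LR}. All I-projections below are those of $P$ onto $\Ls$, so they correspond to the minimizers of
\[
F(q)=\D(Q\|P),\qquad q\in\Theta.
\]
Let $\delta_i=\D(\tilde p_i\|p_i)$. As $\tilde p_i/p_i$ is constant on $U_i$,
\begin{equation}\label{eq:local}
\D(q_i\|p_i)=\D(q_i\|\tilde p_i)+\delta_i\qquad\text{for }q\in\Theta.
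\end{equation}

\begin{proposition}\label{prop:tilt}
An I-projection $P^*$ exists. For $i\in J$ and $j\in U_i$, its parameter satisfies $p_i^*(j)\propto p_i(j)e^{-h_i(j)}$, where
\[
h_i(j)=\E_{p^*}\Big[\sum_{l\in I(X)\setminus\{i\}}\D(p_l^*\|p_l)\ \Big|\ R_i,\ X_i=j\Big].
\]
\end{proposition}
\begin{proof}
The function $F$ extends continuously to the closure of $\Theta$, where it has a minimizer. With the other blocks fixed, (\ref{eq:chain}) gives
\[
F=\text{constant}+Q(R_i)\Big(\D(q_i\|p_i)+\sum_jq_i(j)h_i(j)\Big),
\]
where $Q(R_i)$ and $h_i$ are computed from the other blocks only. If $Q(R_i)>0$, the only minimizing $q_i$ is the stated one, which is positive. If $Q(R_i)=0$, then $F$ does not depend on $q_i$ and we may take $q_i=\tilde p_i$. Treating the blocks in turn gives a minimizer in $\Theta$.
\end{proof}

\subsection{The strength and reach of an analysis}

Write $x\sim x'$ if, for every $i$, either $x_i=x_i'$, or $i\in J$ and $x_i,x_i'\in U_i$. So $x'$ arises from $x$ by exchanging covaried outcomes for other covaried outcomes. The equivalence classes are called \emph{cells}. For a function $f$ on $\mathbb X$ let $\osc f=\max_{x\sim x'}|f(x)-f(x')|$.

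\begin{definition}
The \emph{strength} of an analysis is $\osc\langle\delta\rangle$. Its \emph{reach} is
\[
\max_{x\sim x'}\#\big(J\cap (I(x)\setminus I(x'))\big).
\]
An \emph{$(\omega,b)$-analysis} is one of strength at most $\omega$ and reach at most $b$, where $b\ge0$ is an integer.
\end{definition}

Both quantities are easy to bound. The strength is at most $\max_x\langle\delta\rangle(x)$. If $x\sim x'$ lie in different atoms, some block is involved in both atoms with different outcomes, and this block is free. Hence
\begin{equation}\label{eq:reach}
\text{if every atom involves at most $b+1$ free blocks, the reach is at most $b$.}
\end{equation}
For instance, any analysis of a BN that affects $m$ CPTs is an $(m\max_i\delta_i,\,m-1)$-analysis.

We now recall the three classes of \cite{LR}, in the form used in the proof given there. Consider the atoms that involve at least one varied block. The analysis is
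\begin{itemize}
\item \emph{simple} if each of them involves exactly one varied block;
\item \emph{complete} if each of them involves all varied blocks;
\item \emph{ordered} if, for a fixed order of the varied blocks, each of them involves exactly the varied blocks up to and including the first whose outcome is not in $V$, or all varied blocks if there is none.
\end{itemize}

\begin{proposition}\label{prop:zero}
Simple, complete and ordered analyses have strength and reach zero.
\end{proposition}
\begin{proof}
Let $x\sim x'$ lie in different atoms. These atoms share a varied block, and $x_i\in V$ if and only if $x'_i\in V$. In each of the three cases it follows that they involve the same varied blocks.
\end{proof}

\begin{example}
The definition of a complete analysis in \cite{LR} can also be read as asking only that every product of one entry from each varied block divides some monomial. That condition does not imply (\ref{eq:pyth}). Take a chain $Y_1\to Y_2\to Y_3$, with $Y_1$ ternary and $Y_3$ binary, and vary $P(Y_1=1)$ and $P(Y_3=1\mid Y_2=1)$. Then $F(q)=\D(q_1\|p_1)+\delta\, Q(Y_2=1)$, where $\delta>0$ is the divergence of the second varied row. This is not stationary at $\tilde p$ unless $P(Y_2=1\mid Y_1=2)=P(Y_2=1\mid Y_1=3)$. It is a $(\delta,0)$-analysis, to which the results below apply.
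\end{example}

\section{The threshold for I-projections}\label{sec:main}

Since $g(r)=r-\ln r-1+o(1)$ as $r\to\infty$, we have $\omega_c(0)=\omega_c(1)=\infty$, while for $b\ge2$ the supremum in (\ref{eq:g}) is finite and attained. Numerically $\omega_c(2)\approx1.06$, and Lemma~\ref{lem:g} gives $2/b\le\omega_c(b)=2/b+O(b^{-3})$. For a finite $\omega$ with $0\le\omega\le\omega_c(b)$, let $w(\omega,b)$ be the least non-negative solution of
\begin{equation}\label{eq:w}
w=\omega+b\,g(w).
\end{equation}
Lemma~\ref{lem:g} shows that $\omega\le w(\omega,b)\le2\omega$ when $b\omega\le2$. For $\omega>\omega_c(b)$ there is no solution.

\subsection{Analyses below the threshold}

\begin{theorem}\label{thm:main}
Consider an $(\omega,b)$-analysis of a multilinear MM with $\omega\le\omega_c(b)$, and let $w=w(\omega,b)$.
\begin{enumerate}
\item[(a)] For every $q\in\Theta$ there is $q'\in\Theta_w$ with $\D(Q\|P)\ge\D(Q\|Q')+\D(Q'\|P)$. In particular, every I-projection $P^*$ satisfies $\CD(p_i^*,\tilde p_i)\le w$ for all $i$.
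\item[(b)] For every I-projection $P^*$ and all $Q\in\Ls$,
\[
\big|\D(Q\|P)-\D(Q\|P^*)-\D(P^*\|P)\big|\le 11\,w\sqrt{b+1}\;\D(Q\|P^*).
\]
\item[(c)] If $w(1+\sqrt{2b})<1$, then $F$ is strictly convex on $\Theta_w$ and the I-projection is unique. This condition holds for all $\omega\le\omega_c(b)$ when $b\ge40$, and for every $b$ when $\omega\le1/(2b+2)$.
\end{enumerate}
\end{theorem}

The proof is in \ref{app:main}. None of the bounds depends on the number of blocks, their sizes or the smallest probability. For $b\ge40$ the proof gives $w\le4.01/b$, so the relative error in (b) is at most $45/\sqrt b$ even at the threshold.

\begin{corollary}[{\cite[Theorem 4]{LR}}]
In a simple, complete or ordered analysis, $\tilde P$ is the unique I-projection and (\ref{eq:pyth}) holds on $\Ls$.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:zero}, Theorem~\ref{thm:main} applies with $w=0$.
\end{proof}

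\begin{example}
The examination model of \cite[Section 6.2]{LR} has atomic probabilities $\theta_1\psi_1$, $\theta_1\psi_2$, $\theta_1\psi_3$, $\theta_2$, $\theta_3$, with $\theta=(0.2,0.5,0.3)$ and $\psi=(0.4,0.4,0.2)$. It is shown there that proportional covariation is not optimal for $\tilde\theta_2=0.3$ and $\tilde\psi_1=0.2$. This analysis has reach $1$ and strength $\omega=\D(\tilde\psi\|\psi)\approx0.0915$. So $w\approx0.0926$ and the I-projection is unique. By Proposition~\ref{prop:tilt} it covaries $\psi$ proportionally and has $\theta_1^*/\theta_3^*=\frac23e^{-\omega}$. Thus $\theta_1^*\approx0.265$, against $\tilde\theta_1=0.28$, and $\CD(\theta^*,\tilde\theta)=\omega$ is close to the bound $w$.
\end{example}

Call $q\in\Theta$ \emph{$\varepsilon$-optimal} if $F(q)\le\min F+\varepsilon$.

\begin{corollary}\label{cor:alg}
Fix $\omega$ and $b$ satisfying the condition in Theorem~\ref{thm:main}(c), and consider $(\omega,b)$-analyses with rational data.
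\begin{enumerate}
\item[(a)] Given the matrix $A$, an $\varepsilon$-optimal parameter can be computed in time polynomial in the input length and $\ln(1/\varepsilon)$.
\item[(b)] Given the CPTs of a BN with any graph, a random parameter with expected excess divergence at most $\varepsilon$ can be computed with a number of arithmetic operations and forward samples polynomial in the input length and $1/\varepsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
Choose $r>w$ with $e^r$ rational and $\omega+bg(r)+r\sqrt{2b}<1$. The rational polytope $\Theta_r$ contains the minimizer, and $F$ is convex on it by inequality (\ref{eq:hess}) below. Use the coordinates $\ell_j=q_i(j)/\tilde p_i(j)\in[e^{-r},e^r]$. The derivative of $\sum_yQ(y)\ln(Q(y)/P(y))$ with respect to $\ell_j$ is the mean, for $y$ drawn from $Q$, of
\[
A_{y,j}\big(1+\ln(Q(y)/P(y))\big)/\ell_j .
\]
This quantity is bounded by a polynomial in the input length.

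Part (a) follows from the ellipsoid method. It minimizes a convex function on a rational polytope in the stated time, provided that the gradient is polynomially bounded and that values and gradients can be approximated in polynomial time \cite[Chapter 4]{GLS}. For (b), one forward sample gives an unbiased estimate of the gradient. On a convex set of diameter $\Delta$, with estimates of norm at most $G$, averaged projected stochastic gradient descent has expected error at most $\Delta G/\sqrt N$ after $N$ steps \cite[Section 2.2]{NJLS}. Each projection is a convex quadratic program.
\end{proof}

\subsection{Sharpness of the threshold}

\begin{theorem}\label{thm:sharp}
Let $\omega>0$ and $b\ge0$.
\begin{enumerate}
\item[(a)] The supremum of $\max_i\CD(p_i^*,\tilde p_i)$ over all $(\omega,b)$-analyses of BNs and their I-projections equals $w(\omega,b)$ if $\omega\le\omega_c(b)$, and is infinite otherwise.
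\item[(b)] If $\omega>\omega_c(b)$, some $(\omega,b)$-analysis of a BN has more than one I-projection.
\item[(c)] If $\omega>\omega_c(b)$, there is $\varepsilon>0$ such that finding an $\varepsilon$-optimal parameter for $(\omega,b)$-analyses of BNs is NP-hard. This holds even when the number of variables is bounded in terms of $\omega$ and $b$ and the matrix $A$ is part of the input.
\end{enumerate}
\end{theorem}

The proof, in \ref{app:sharp}, explains equation (\ref{eq:w}). A block that moves a CD distance $r$ away from proportional covariation, in order to avoid divergence elsewhere, can incur a divergence $g(r)$ itself. Another block that leads to $b$ such blocks then has a reason to move by $\omega+bg(r)$. The threshold is the largest $\omega$ for which this recursion stays bounded.

By (b), beyond the threshold no inequality $\D(Q\|P)\ge\D(P^*\|P)+c\,\D(Q\|P^*)$ with $c>0$ holds in general. For each $b\ge40$, Theorems~\ref{thm:main} and~\ref{thm:sharp} and Corollary~\ref{cor:alg} settle uniqueness and tractability for every $\omega$, including the critical value.

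\subsection{Non-multilinear models}\label{sec:tied}

Dynamic BNs with a finite horizon, and staged trees that repeat a stage along a path, are not multilinear \cite{Leo}. They arise from multilinear MMs by \emph{tying} blocks. One takes a separate copy of each block for every time point or tree vertex, with the same original and varied values, and requires the copies to stay equal.

\begin{corollary}
Theorem~\ref{thm:main} holds for I-projections onto the tied subfamily of $\Ls$, with strength and reach computed in the untied model.
\end{corollary}
\begin{proof}
Clipping all copies of a block in the same way preserves ties. So (a) holds, and compactness of $\Theta_w$ gives a minimizer. The proof of (b) uses stationarity only in the direction of a clipped parameter, which is tied. Strict convexity passes to a linear section.
\end{proof}

\section{Discussion}

The exact geometry found in \cite{LR} for three classes of analyses persists, with explicit errors, for all analyses of strength up to $\omega_c(b)$. Under the condition of Theorem~\ref{thm:main}(c), the best covariation is found by a convex search around proportional covariation, although $\Ls$ need not be convex.

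The bound on the distance from proportional covariation is exact for every reach. The threshold for uniqueness and tractability has been identified only for $b\ge40$. For smaller $b$ a gap remains between the condition of Theorem~\ref{thm:main}(c) and $\omega_c(b)$. We have not optimized the constants $40$ and $11$, and the lower estimate in Theorem~\ref{thm:main}(b) is informative only when $11w\sqrt{b+1}<1$.

The networks of Theorem~\ref{thm:sharp} contain very unlikely parent configurations, and the resulting constant $\varepsilon$ is small. It would be of interest to know how the threshold moves when all probabilities are bounded below.

\appendix
\section{Proofs}\label{app}

\subsection{Estimates on cells}

Let $\C$ denote the cell of $X$.

\begin{lemma}\label{lem:cell}
Consider an analysis of reach at most $b$, and let $q,q'\in\Theta$.
\begin{enumerate}
\item[(i)] The law of $\C$ is the same under $q$ and $q'$. If $h$ depends only on the atom and the cell, then $\E_qh=\E_{q'}[hQ/Q']$. In particular, $\E_{q'}[Q/Q'\mid\C]=1$.
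\item[(ii)] If $f$ depends only on the atom, then $|\E_qf-\E_{q'}f|\le\osc f\cdot\sum_iQ(R_i)\TV(q_i,q_i')$.
\item[(iii)] Let $a\in\mathbb R^n$ vanish outside $J$. Then $\osc\langle a\rangle\le2b\max_i|a_i|$, and $\osc\langle a\rangle\le b\max_ia_i$ if $a\ge0$. Moreover,
\[
\E_q\Var_q(\langle a\rangle\mid\C)\le2b\sum_iQ(R_i)a_i^2 .
\]
\item[(iv)] If $h_1,h_2\ge0$ and $\E_q[h_1-h_2\mid\C]=0$, then $|\E_q[f(h_1-h_2)]|\le\osc f\cdot\E_qh_2$ for every $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A cell is a product set, and its $i$-th factor has the same mass under $q_i$ and $q_i'$. A non-empty intersection of a cell with $[y]$ is obtained by replacing the factors of the blocks involved in $y$ by the outcomes that $y$ prescribes. The ratio of its masses under $q$ and $q'$ is therefore $Q(y)/Q'(y)$.

(ii) Let the pairs $(X_i,X_i')$ be independent maximal couplings of $q_i$ and $q_i'$. They disagree only when $i\in J$ and both values lie in $U_i$, so $X\sim X'$. The atoms of $X$ and $X'$ coincide unless $X_i\ne X_i'$ for some $i\in I(X)$. The event $X\in R_i$ is independent of $(X_i,X_i')$, and a union bound finishes the proof.

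(iii) For $x\sim x'$, the difference $\langle a\rangle(x)-\langle a\rangle(x')$ consists of at most $b$ added and at most $b$ subtracted terms. This gives the bounds on the oscillation. By the Cauchy--Schwarz inequality, the square of the difference is at most $2b(\langle a^2\rangle(x)+\langle a^2\rangle(x'))$. Take $x$ and $x'$ to be conditionally independent copies of $X$ given $\C$, and halve the expectation.

(iv) Subtracting from $f$ its minimum on each cell does not change the left side. Afterwards, both $\E_q[fh_1]$ and $\E_q[fh_2]$ lie in $[0,\osc f\cdot\E_qh_2]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

For $q\in\Theta$ let $f_q=\langle(\D(q_i\|p_i))_i\rangle$, so that $F(q)=\E_qf_q$. By (\ref{eq:local}), Lemma~\ref{lem:g} and Lemma~\ref{lem:cell}(iii),
\begin{equation}\label{eq:osc}
\osc f_q\le\omega+b\,g(r)\qquad\text{for }q\in\Theta_r .
\end{equation}
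For $r=w$ the right side equals $w$.

\paragraph{Part (a)} Let $q_i'$ be the clipping of $q_i$ around $\tilde p_i$ at radius $w$, with $U=U_i$. Then $q'\in\Theta_w$. By (\ref{eq:chain}), (\ref{eq:clip}) and (\ref{eq:local}),
\[
F(q)=\D(Q\|Q')+\E_qf_{q'}+w\sum_iQ(R_i)\TV(q_i,q_i').
\]
By (\ref{eq:osc}) and Lemma~\ref{lem:cell}(ii), the last two terms sum to at least $\E_{q'}f_{q'}=F(q')$. This is the inequality claimed. If $q$ is a minimizer, then $\D(Q\|Q')=0$, and $q=q'$ by (\ref{eq:chain}).

\paragraph{An expansion of $F$} Fix $\bar q\in\Theta_r$ and write $f=f_{\bar q}$. For $q\in\Theta$ define
\[
\beta_i(q)=\sum_{j\in U_i}\big(q_i(j)-\bar q_i(j)\big)\ln\frac{\bar q_i(j)}{p_i(j)},
\]
which vanishes for $i\notin J$. The logarithm varies by at most $r$ on $U_i$, so
\begin{equation}\label{eq:beta}
|\beta_i(q)-\beta_i(q')|\le r\TV(q_i,q_i'),\qquad\beta_i(\bar q)=0 .
\end{equation}
Since $\D(q_i\|p_i)=\D(q_i\|\bar q_i)+\D(\bar q_i\|p_i)+\beta_i(q)$, the chain rule gives
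\begin{equation}\label{eq:exp}
F(q)-F(\bar q)=\D(Q\|\bar Q)+(\E_q-\E_{\bar q})f+\E_q\langle\beta(q)\rangle .
\end{equation}
Let $q^t=\bar q+t(q-\bar q)$ and $z_i=q_i/\bar q_i-1$. Put
\[
Z=\sum_{i\in I(X)}z_i(X_i),\qquad W=\sum_{i\in I(X)}z_i(X_i)^2,\qquad B=\langle\beta(q)\rangle .
\]
Then $\beta(q^t)=t\beta(q)$ and
\[
Q^t/\bar Q=\prod_{i\in I(X)}(1+tz_i(X_i))=1+tZ+\tfrac12t^2(Z^2-W)+O(t^3).
\]
By Lemma~\ref{lem:cell}(i) this polynomial in $t$ has conditional mean one, so
\begin{equation}\label{eq:mean}
\E_{\bar q}[Z\mid\C]=\E_{\bar q}[Z^2-W\mid\C]=0 .
\end{equation}
Also $\D(Q^t\|\bar Q)=\frac12t^2\E_{\bar q}W+O(t^3)$, by (\ref{eq:chain}). Applying (\ref{eq:exp}) to $q^t$ and differentiating at $t=0$, we obtain
\begin{equation}\label{eq:der}
\frac{dF(q^t)}{dt}=\E_{\bar q}[fZ+B],\qquad
\frac{d^2F(q^t)}{dt^2}=\E_{\bar q}\big[W+f(Z^2-W)+2ZB\big].
\end{equation}

\paragraph{Part (b)} Take $\bar q=p^*\in\Theta_w$, and write $\E_*$ for $\E_{p^*}$. Thus $\osc f\le w$, and (\ref{eq:beta}) holds with $r=w$. Fix $q\in\Theta$ and put
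\[
D=\D(Q\|P^*),\qquad L=Q/P^*,\qquad m=\sqrt{b+1}.
\]
The Hellinger bound reads $\E_*(\sqrt L-1)^2\le D$. Let $q_i'$ be the clipping of $q_i$ around $p_i^*$ at radius $1/m$, and let $H=\langle(\D(q_i'\|p_i^*))_i\rangle$. From (\ref{eq:chain}) and (\ref{eq:clip}),
\begin{equation}\label{eq:budget}
\E_qH+\frac1m\sum_iQ(R_i)\TV(q_i,q_i')\le D .
\end{equation}

We first bound the mean of $H$ under $p^*$. Write $H=H_0+H_1$, where $H_0\ge0$ is the minimum of $H$ on the cell. Then $\E_*H_0=\E_qH_0$, and $0\le H_1\le b\,g(1/m)\le1/8$. The inequality $1\le\frac32L+3(\sqrt L-1)^2$ and Lemma~\ref{lem:cell}(i) give $\E_*H_1\le\frac32\E_qH_1+\frac38D$. With (\ref{eq:budget}), this yields
\begin{equation}\label{eq:H}
\E_*H\le2D .
\end{equation}

Let $Z$ and $B=\langle\beta(q')\rangle$ now be the functions associated with $q'$. By (\ref{eq:exp}), $F(q)-F(p^*)-D=T_1+T_2+T_3$, where
\[
T_1=(\E_q-\E_{q'})f+\E_q\langle\beta(q)-\beta(q')\rangle,\qquad
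T_2=(\E_{q'}-\E_*)f+\E_*B,\qquad
T_3=(\E_q-\E_*)B .
\]
Lemma~\ref{lem:cell}(ii), (\ref{eq:beta}) and (\ref{eq:budget}) give $|T_1|\le2wmD$.

The point $p^*$ minimizes $F$ on the relatively open set $\Theta$, so the first derivative in (\ref{eq:der}) vanishes. Thus $T_2=\E_*[f(Q'/P^*-1-Z)]$. With $\chi(t)=t-1-\ln t\ge0$, we have the identity
\[
\frac{Q'}{P^*}-1-Z=\chi\Big(\frac{Q'}{P^*}\Big)-\sum_{i\in I(X)}\chi\Big(\frac{q_i'(X_i)}{p_i^*(X_i)}\Big).
\]
The left side has conditional mean zero given $\C$. Lemma~\ref{lem:cell}(iv), Lemma~\ref{lem:g} and (\ref{eq:H}) now give
\[
|T_2|\le w\sum_iP^*(R_i)\D(p_i^*\|q_i')\le we^{1/m}\E_*H\le2e\,wD .
\]

For $T_3$, put $B_0=B-\E_*[B\mid\C]$. We have $|\beta_i(q')|\le w\TV(q_i',p_i^*)\le w/(4m)$. By Lemma~\ref{lem:cell}(iii), Pinsker's inequality and (\ref{eq:H}),
\[
|B_0|\le\osc B\le\frac{wm}2,\qquad \E_*B_0^2\le bw^2\E_*H\le2m^2w^2D .
\]
Lemma~\ref{lem:cell}(i) gives $T_3=\E_*[(L-1)B_0]$. As $L-1=2(\sqrt L-1)+(\sqrt L-1)^2$, the Cauchy--Schwarz inequality yields $|T_3|\le(2\sqrt2+\frac12)wmD$. Since $m\ge1$ and $2+2e+2\sqrt2+\frac12<11$, part (b) follows.

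\paragraph{Part (c)} Return to (\ref{eq:der}) for arbitrary $\bar q\in\Theta_r$ and $q\in\Theta$. By Lemma~\ref{lem:cell}(iv), (\ref{eq:osc}) and (\ref{eq:mean}),
\[
|\E_{\bar q}[f(Z^2-W)]|\le(\omega+bg(r))\,\E_{\bar q}W .
\]
By (\ref{eq:beta}), $\beta_i(q)^2\le\frac14r^2\E_{\bar q}z_i(X_i)^2$. Lemma~\ref{lem:cell}(iii) then gives $\E_{\bar q}\Var_{\bar q}(B\mid\C)\le\frac12br^2\E_{\bar q}W$. By (\ref{eq:mean}) and the Cauchy--Schwarz inequality, $2|\E_{\bar q}[ZB]|\le r\sqrt{2b}\,\E_{\bar q}W$. Therefore
\begin{equation}\label{eq:hess}
\frac{d^2F(q^t)}{dt^2}\Big|_{t=0}\ge\big(1-\omega-bg(r)-r\sqrt{2b}\big)\,\E_{\bar q}W ,
\end{equation}
and $\E_{\bar q}W>0$ if $q\ne\bar q$. For $r=w$ the factor is $1-w(1+\sqrt{2b})$. If it is positive, $F$ is strictly convex on $\Theta_w$, and uniqueness follows from (a).

Let $b\ge40$. Lemma~\ref{lem:g} gives $b\,g'(4.01/b)\ge1.0025-4.01^3/(144b^2)>1$. So the concave function $r-bg(r)$ attains its maximum before $4.01/b$, and $w\le4.01/b$ for every $\omega\le\omega_c(b)$. Consequently
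\[
w(1+\sqrt{2b})\le4.01\Big(\frac1{40}+\frac1{\sqrt{20}}\Big)<0.997 .
\]
Finally, let $b$ be arbitrary and $\omega\le1/(2b+2)$. Then $\omega+b(1.1\omega)^2/8\le1.1\omega$, so $w\le1.1\omega$. Since $1+\sqrt{2b}\le1.5(b+1)$, we get $w(1+\sqrt{2b})\le0.825$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

One construction serves for all three parts. It depends on an integer $T\ge0$ and on constants $\omega'\in(0,\omega)$, $a_0,\dots,a_T\in(0,1)$, $\eta>0$, $\mu\ge0$ and $\xi\in(0,1/4)$. For parts (b) and (c), where $b\ge2$, it also depends on a graph $\Gamma$ with $N\ge1$ edges, and $\mu>0$. For part (a), $\mu=0$ and everything that refers to $\Gamma$ is omitted.

\paragraph{Slots and gates} Take a complete $b$-ary tree of height $T$, with $T=0$ if $b=0$. Let $\mathsf o$ be its root and $|v|$ the height of a vertex $v$, leaves having height zero. The \emph{slots} are the vertices of the tree and two more elements, $\mathsf l$ and $\mathsf r$. Each tree vertex forms a \emph{family} with its children, and $\{\mathsf l,\mathsf r,\mathsf o\}$ is a further family. Two slots \emph{conflict} if no family contains both. A set of slots without conflicts lies in a single family, and so has at most $b+1$ elements.

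Each tree slot $v$ has one \emph{gate}, also called $v$. The slot $\mathsf l$ has a gate for each vertex of $\Gamma$, and $\mathsf r$ has a gate for each edge. Order the two endpoints of every edge of $\Gamma$.

\paragraph{The network} The variables are as follows.
\begin{itemize}
\item A root variable $M$, which plays the role of the clause selector in \cite{KG}. It equals a tree vertex $v$ with probability $\pi_v/(1+\mu)$, where $\pi_v=\eta^{|v|}/\sum_u\eta^{|u|}$, and it then selects the family formed by $v$ and its children. It equals each pair $(c,e)$, with $c$ an endpoint of the edge $e$, with probability $\mu/(2N(1+\mu))$, and it then selects $\{\mathsf l,\mathsf r,\mathsf o\}$.
\item For each conflicting pair of slots $\{u,v\}$, a variable $K_{uv}$ with values $u$ and $v$.
\item For each slot $v$, a variable $G_v$ whose values are ``off'' and the gates of $v$, and a variable $Y_v$ with values $0,1,*$. The parents of $Y_v$ are $G_v$ and the $K_{uv}$ for all $u$ conflicting with $v$.
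\item A variable $G_0$ with values ``on'' and ``off'', and a binary variable $Y_0$ with parent $G_0$.
\end{itemize}
Each variable $K_{uv}$, $G_v$ or $G_0$ is drawn uniformly with probability $\xi$, and otherwise obeys the following rules.
\begin{itemize}
\item $K_{uv}$ equals whichever of $u,v$ lies in the selected family, or a fixed default if neither does.
\item If $M=v$, then $G_v=v$. If also $Y_v=1$, then $G_0$ is on and $G_u=u$ for each child $u$ of $v$.
\item If $M=(c,e)$, then $G_{\mathsf l}=c$ and $G_{\mathsf r}=e$. The \emph{constraint} of $(c,e)$ is $Y_{\mathsf l}=Y_{\mathsf r}$ if $c$ is the first endpoint of $e$, and $Y_{\mathsf l}\ne Y_{\mathsf r}$ otherwise. If $Y_{\mathsf l},Y_{\mathsf r}\in\{0,1\}$ and the constraint is violated, then $G_{\mathsf o}=\mathsf o$.
\item In all other cases $G_v$ and $G_0$ are off.
\end{itemize}
Their parents are the variables that these rules consult, and the resulting graph is acyclic.

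The block of a gate $\gamma$ of slot $v$ is the row of the CPT of $Y_v$ for which $G_v=\gamma$ and $K_{uv}=v$ for all conflicting $u$. Its original value is $((1-\xi)(1-a),(1-\xi)a,\xi)$, where $a=a_{|v|}$ for tree gates and $a=1/2$ for the others. Its last entry is varied to $2\xi$. The row of $Y_0$ for $G_0$ on is chosen and varied so that its divergence $\delta_i$ equals $\omega'$. All other rows of the $Y$ variables are uniform, and nothing else is varied. All probabilities are strictly positive.

The free blocks are exactly those of the gates. An atom involves at most one gate of each slot, and never involves gates of conflicting slots. So it involves at most $b+1$ free blocks, and the reach is at most $b$ by (\ref{eq:reach}). The strength is at most $\omega'+(b+1)d(2\xi\|\xi)$. For small $\xi$ we therefore have an $(\omega,b)$-analysis.

\paragraph{The objective} A point of $\Theta$ is a vector $s=(s_\gamma)$, where $s_\gamma$ is the probability of outcome $1$ in gate $\gamma$ given that the outcome is not $*$. Put $\kappa_\gamma=d(s_\gamma\|a)$, with $a$ as above. The block of $\gamma$ has divergence $d(2\xi\|\xi)+(1-2\xi)\kappa_\gamma$ from its original value. In the limiting network with $\xi=0$, the right side of (\ref{eq:chain}) equals $F_0(s)/(1+\mu)$, where
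\[
F_0(s)=\Phi(s)+\mu\,\bar\kappa(s)+\mu\,\nu(s)\,\kappa_{\mathsf o},\qquad
\Phi(s)=\sum_{v}\pi_v\Big[\kappa_v+s_v\Big(\omega'+\sum_{u\text{ child of }v}\kappa_u\Big)\Big].
\]
Here $v$ runs over the tree, and $\bar\kappa\in[0,2\ln2]$ is the average of $\kappa_c+\kappa_e$ over the pairs $(c,e)$. The number $\nu(s)$ is the average probability that independent bits with means $s_c$ and $s_e$ violate the constraint of $(c,e)$. The functions $\bar\kappa$ and $\nu$ do not depend on the tree gates, while $\Phi$ and $\kappa_{\mathsf o}$ depend only on them.

The network can be coupled with the limiting one so that they differ with probability at most $2\xi$ times the number of variables. That number, and the sum of the divergences along an atom, are bounded independently of $\Gamma$ and $s$. Hence, on the closed cube,
\begin{equation}\label{eq:pert}
\sup_s|(1+\mu)F(s)-F_0(s)|\le C\xi,
\end{equation}
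with $C$ independent of $\Gamma$ and $\xi$.

\paragraph{The minimizers of $\Phi$} Let $w_0=\omega'$ and $w_{t+1}=\omega'+b\,g(w_t)$. By Lemma~\ref{lem:g}, choose $a_t$ and $\sigma_t$ with
\[
\logit\sigma_t=\logit a_t-w_t,\qquad d(\sigma_t\|a_t)=g(w_t).
\]
Let $s$ minimize $\Phi$ on the closed cube. Minimizing in the single coordinate $s_v$ shows that
\[
\logit s_v=\logit a_{|v|}-\frac{\omega'+\sum_{u\text{ child of }v}\kappa_u}{1+\eta s_{v'}},
\]
where $v'$ is the parent of $v$, and $s_{v'}=0$ when $v$ is the root. By induction on $|v|$,
\begin{equation}\label{eq:amp}
s_v\to\sigma_{|v|}\quad\text{and}\quad\kappa_v\to g(w_{|v|})\qquad\text{as }\eta\to0,
\end{equation}
uniformly over the minimizers of $\Phi$.

\paragraph{Part (a)} The upper bound is Theorem~\ref{thm:main}(a). For the lower bound, take $\mu=0$. By (\ref{eq:pert}) and compactness, the minimizers of $F$ approach the set of minimizers of $\Phi$ as $\xi\to0$. The CD distance of the root gate from its proportional covariation is $|\logit s_{\mathsf o}-\logit a_T|$. By (\ref{eq:amp}), the supremum is at least $w_T$. Now let $\omega'\uparrow\omega$, and then $T\to\infty$ if $b\ge1$. The iterates of $r\mapsto\omega+bg(r)$ starting from $\omega$ increase to the least solution of (\ref{eq:w}) if there is one, and to infinity otherwise. For $b=0$ the value $w_0=\omega$ is already the solution.

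\paragraph{Parts (b) and (c)} Choose $\omega'\in(\omega_c(b),\omega)$. Then $w_t\to\infty$, and we can fix $T$ with $g(w_T)>200$. By (\ref{eq:amp}) we can fix $\eta$ so that $\kappa_{\mathsf o}>200$ at every minimizer of $\Phi$. By continuity and compactness, this remains true after small changes of the constants, which we use to make all probabilities rational. For the same reason there is a rational $\mu>0$ such that $\kappa_{\mathsf o}>200$ at every minimizer of $\Phi+t\kappa_{\mathsf o}$, for all $t\in[0,\mu]$.

Let $\Psi(t)=\min(\Phi+t\kappa_{\mathsf o})$. Evaluating at a minimizer for $t'$ gives
\begin{equation}\label{eq:slope}
\Psi(t')-\Psi(t)\ge200(t'-t),\qquad0\le t\le t'\le\mu .
\end{equation}
Fix a small rational $\xi$ with $C\xi\le\mu/8$, and put $\varepsilon=\mu/(4+4\mu)$. None of these constants depends on $\Gamma$.

Let $\nu^*$ be the minimum of $\nu$ on the closed cube, and let $s$ be $\varepsilon$-optimal. By (\ref{eq:pert}), $F_0(s)\le\min F_0+\mu/2$. Therefore
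\[
\Psi(\mu\nu(s))\le F_0(s)\le\Psi(\mu\nu^*)+2\mu\ln2+\mu/2\le\Psi(\mu\nu^*)+2\mu ,
\]
and (\ref{eq:slope}) gives
\begin{equation}\label{eq:nu}
\nu(s)\le\nu^*+1/100 .
\end{equation}
The function $\nu$ is affine in each coordinate, so it is minimized by an assignment of bits. If the endpoints of an edge get different bits, both of its constraints can be satisfied. If they get the same bit, exactly one is violated. Thus $\nu^*=(1-\rho)/2$, where $\rho\ge1/2$ is the largest fraction of edges in a cut of $\Gamma$.

For (b), let $\Gamma$ be a single edge, so that $\nu^*=0$. Exchanging the values $0$ and $1$ in both $Y_{\mathsf l}$ and $Y_{\mathsf r}$ is a symmetry of the analysis. A unique I-projection would then have $s_\gamma=1/2$ on all gates of $\mathsf l$ and $\mathsf r$. This gives $\nu(s)=1/2$, contradicting (\ref{eq:nu}).

For (c), let $\Gamma$ be arbitrary. The network has a bounded number of variables, each with polynomially many values, so its matrix $A$ can be written down in polynomial time. Given an $\varepsilon$-optimal $s$, assign independent bits with means $s_c$ to the vertices of $\Gamma$. The expected fraction of uncut edges is at most $2\nu(s)\le1-\rho+1/50$. The method of conditional expectations then finds, in polynomial time, a cut containing a fraction at least $\rho-1/50\ge0.96\rho$ of the edges. It is NP-hard to approximate the maximum cut within any constant factor greater than $16/17$ \cite{Has}, and $0.96>16/17$. \qed

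\end{document}
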